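# The Price of Entry-Wise Private Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Private scalar quantizers are commonly extended to vectors by applying them to each entry. Cai, Zhang and Khalili (2024) propose such an extension for the Euclidean unit ball in $\mathbb R^d$, with unbiased outputs and pure local $\epsilon$-differential privacy. We determine how accurate this approach can be made.

Fix $\epsilon$ and let $d\to\infty$. With one fixed quantizer per entry, the smallest worst-case mean Euclidean error is $(2+o(1))d/\epsilon$. If the quantizers may depend on a public seed and on earlier messages, it is
$$(2+o(1))\,\frac{d^{3/4}}{\sqrt{\epsilon(e^\epsilon-1)}}.$$
A non-interactive mechanism with at most three bins per message attains this value. Mechanisms that mix the entries have error $O(\sqrt d)$, so the gap is polynomial.

The gap persists for biased estimators. For $\epsilon\le1$, $n$ users and $N=n\epsilon^2$, the minimax squared error of entry-wise mean estimation is of order $\min\{1,\sqrt{d/N},d^{3/2}/N\}$, up to a factor $O(\log^3 d)$ in the middle range. For unbiased mechanisms we also find the order of the optimal squared error in two further settings: all $\epsilon\le d$ without interaction, and $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le(\epsilon/2d)^8$.

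## 1 Introduction

Differential privacy (DP) in the local model lets a client report its data to a server that it does not trust. In federated learning the report should also be discrete, to save bandwidth, and unbiased, so that errors cancel across clients. Several scalar quantizers meet all three requirements: 1) the *Minimum Variance Unbiased* mechanism (MVU) of Chaudhuri et al. (2022); 2) the *Randomized Quantization Mechanism* (RQM) of Youn et al. (2023); and 3) the mechanisms ERM and OPTM of Cai et al. (2024), the second of which is tuned by a linear program.

The data of interest, such as clipped gradients, are usually vectors of bounded Euclidean norm. In their experiments, Cai et al. quantize such vectors one entry at a time. Their Section 5 suggests three extensions: a metric privacy constraint on each entry that yields pure DP for the vector, biased outputs, and hyperparameters chosen at run time. We ask how much can be gained along these lines while each quantizer still sees only one entry.

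The two familiar entry-wise strategies divide the budget among all entries or spend it on one sampled entry. For $\epsilon\le1$, both have Euclidean error of order $d/\epsilon$, whereas unrestricted mechanisms achieve $\sqrt d/\epsilon$. We show that the entry-wise optimum is of order $d^{3/4}/\epsilon$. The obstruction comes from vectors with about $\sqrt d$ entries of size $d^{-1/4}$. They are too sparse for sampling and too dense for dividing the budget. No other use of public randomness or interaction does better on them.

Our results are the following. All concern local privacy, and all require that randomness shared between entries be public.

1. With a fixed quantizer for each entry, the optimal worst-case mean error of an unbiased mechanism on the Euclidean ball lies between $2d/\epsilon-1$ and $2d/\epsilon+\sqrt d$. Two bins attain the upper bound (Theorem 1).
2. We give a *Split Quantization Mechanism* (SQM). For fixed $\epsilon$ and $d\to\infty$, it is optimal among unbiased entry-wise mechanisms, including interactive ones, with the sharp leading constant. This holds on every $\ell_p$ ball with $1<p<\infty$ (Theorem 2).
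3. For unbiased non-interactive mechanisms on the Euclidean ball, we find the optimal squared error up to constants for all $\epsilon\le d$ (Theorem 3).
4. For $\epsilon\le1$ on the Euclidean ball, we quantify what is gained by allowing bias (Theorem 4, tight up to logarithms) or a small $\delta$ (Theorem 5, tight up to constants).

## 2 Related Works

**Private scalar quantization.** Besides the mechanisms above, Baek et al. (2025) compute scalar mechanisms whose variance is certified to be nearly optimal. The metric constraint used by Cai et al. comes from Chaudhuri et al. (2022). The latter impose it on a grid, observe that for the squared distance it makes the rows of their probability matrix almost identical, and turn to approximate DP.

**Private vector mean estimation.** For $\epsilon\le d$, the optimal squared error per client on the Euclidean ball is of order $d/\min\{\epsilon,\epsilon^2\}$ (Duchi et al., 2018; Bhowmick et al., 2018; Duchi and Rogers, 2019). Asi et al. (2022) identify an optimal unbiased randomizer. Duchi et al. (2018) also point out that Laplace noise loses a factor $d$. Sampling entries is standard on the cube (N. Wang et al., 2019). On the ball, Chen et al. (2020) and Javanmard et al. (2026) first mix the entries through a Kashin representation. Our lower bounds show that their linear dependence on $d$ is impossible for entry-wise mechanisms. We know of no earlier unbiased, pure DP, entry-wise mechanism on the ball with squared error $o(d^2)$ at fixed $\epsilon$.

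**Separately privatized components.** Amorino and Gloter (2023) give each component its own prescribed budget and study joint moments and densities. We impose one budget on the whole vector, and only on the ball. The budgets of the individual entries may then sum to far more than $\epsilon$, which SQM exploits.

**Techniques.** The product form of a transcript is the rectangle property of communication protocols (Bar-Yossef et al., 2004), used for DP by McGregor et al. (2010). Testing an unbiased estimator against likelihood ratios goes back to Barankin (1949). Inputs with one nonzero entry per block appear in S. Wang et al. (2023), and Assouad's method with sparse priors in Acharya et al. (2023). Splitting a vector into $\ell_\infty$ and $\ell_1$ parts is classical in interpolation theory. The projection step in Theorem 4 follows Nikolov et al. (2013), and Błasiok et al. (2019) use such projections layer by layer.

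## 3 Problem Formulation

Let $\mathcal X_p$ be the unit $\ell_p$ ball of $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. On input $x\in\mathcal X_p$, a mechanism releases a transcript $Y$ with law $Q_x$. The server outputs $\mathcal M(x)=g(Y)\in\mathbb R^d$, where the decoder $g$ is arbitrary. The mechanism is *unbiased* if $\mathbb E_x g=x$ for all $x\in\mathcal X_p$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and logarithms are natural unless marked.

### 3.1 Background: differential privacy and entry-wise mechanisms

A mechanism is $(\epsilon,\delta)$-DP if $Q_x(E)\le e^\epsilon Q_{x'}(E)+\delta$ for all $x,x'\in\mathcal X_p$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 1 (Entry-wise mechanism).** A mechanism is *entry-wise* if there are a $\sigma$-finite measure $\nu$ and nonnegative functions $q_i$ such that
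$$\frac{dQ_x}{d\nu}(y)=\prod_{i=1}^d q_i(y,x_i).\tag{1}$$

We only use (1) on finite sets of inputs, so $\nu$ and the $q_i$ may depend on that set. The definition covers three increasingly general designs.

- *Static.* The transcript consists of independent messages $Y_1,\dots,Y_d$, and $Y_i$ is computed from $x_i$.
- *Seeded.* A seed $W$, independent of $x$, is part of the transcript. Given $W$, the mechanism is static.
- *Interactive.* There are several rounds. Each message is computed from one entry, that entry's own coins, the seed and the earlier messages. Grouping the factors of the likelihood by entry gives (1).

The last design includes every rule that adapts bins, selection distributions or budgets to earlier outputs. It also describes $d$ parties who each hold one feature of the same person.

### 3.2 Proposed quantization mechanism

We combine two standard quantizers.

**Sampled quantizer.** This applies to $\|u\|_\infty\le\tau$. The seed picks a uniform index $I\in[d]$. Entry $I$ alone sends $Y_I\in\{-1,0,1\}$, where
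$$\Pr\{Y_I=\pm1\}=\frac{1+(e^\epsilon-1)(\pm u_I)_+/\tau}{e^\epsilon+2}.$$
The server sets $\hat u=d\tau\frac{e^\epsilon+2}{e^\epsilon-1}Y_Ie_I$.

**Dense quantizer.** This applies to $\|v\|_1\le\lambda$ and $\|v\|_\infty\le1$. Let $B=1+2\lambda/\epsilon$. Every entry sends $Y_i=\pm1$ with probability $(1\pm v_i/B)/2$, and the server sets $\hat v=BY$.

Let $\operatorname{clip}_\tau$ clip each entry to $[-\tau,\tau]$.

> **Algorithm 1: SQM on $\mathcal X_p$, for $1<p<\infty$**
>
> 1. Set $\kappa=\epsilon\sqrt d/(e^\epsilon-1)$, $\;t_*=\kappa^{-1/p}$, $\;\tau=(1-1/p)t_*$ and $\lambda=\kappa t_*/p$.
> 2. Split $x$ into $u=\operatorname{clip}_\tau x$ and $v=x-u$.
> 3. Toss a fair public coin.
> 4. On heads, run the sampled quantizer on $u$ and output $2\hat u$.
> 5. On tails, run the dense quantizer on $v$ and output $2\hat v$.

**Lemma 1.** *Both quantizers are unbiased and $\epsilon$-DP on their domains, and*
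$$\mathbb E\|\hat u\|=\frac{2d\tau}{e^\epsilon-1}+\|u\|_1,\qquad \|\hat v\|=\sqrt d\Big(1+\frac{2\lambda}\epsilon\Big).$$
*If $x\in\mathcal X_p$, $t>0$ and $\tau=(1-1/p)t$, then*
$$\|x-\operatorname{clip}_\tau x\|_1\le t^{1-p}/p,\tag{2}$$
*which equals $1/(4\tau)$ for $p=2$. Consequently SQM is seeded, unbiased and $\epsilon$-DP. For $p=2$ and $\epsilon\le1$, its output always has norm $O(d^{3/4}/\epsilon)$.*

All proofs are in Appendix A.

### 3.3 Special cases

**Metric privacy for the squared distance.** The extension in Cai et al. (2024, Section 5) asks for a scalar quantizer whose output probabilities at any two inputs $s,s'$ differ by a factor of at most $e^{\epsilon|s-s'|^2}$. A standard chaining argument shows that no unbiased quantizer on an interval has this property. Passing from $s$ to $s'$ in $r$ equal steps improves the factor to $e^{\epsilon|s-s'|^2/r}$. Letting $r\to\infty$ shows that the output law does not depend on the input.

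**Static mechanisms.** Running OPTM, ERM, RQM or MVU independently on each entry gives a static mechanism. The next theorem applies however its privacy is accounted.

**Theorem 1 (Error of static mechanisms).** *Let $d\ge1$ and $\epsilon>0$. Every unbiased $\epsilon$-DP static mechanism on $\mathcal X_2$ satisfies*
$$\mathbb E\|\mathcal M(0)\|\ge\frac2{e^{\epsilon/d}-1}\ge\frac{2d}\epsilon-1.$$
*The dense quantizer with $\lambda=\sqrt d$ has mean error at most $2d/\epsilon+\sqrt d$ on all of $\mathcal X_2$.*

Thus, when $\epsilon=o(\sqrt d)$, no choice of bins or selection distributions improves on two bins in the leading term.

## 4 Optimal Mechanism

### 4.1 Performance measure

Like Cai et al., we measure error by the expected Euclidean distance. Define
$$\mathcal E_p(d,\epsilon)=\inf_{\mathcal M}\ \sup_{x\in\mathcal X_p}\mathbb E\|\mathcal M(x)-x\|,$$
where the infimum is over all unbiased $\epsilon$-DP entry-wise mechanisms. There is no limit on the number of bins or rounds.

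### 4.2 Optimality of SQM

**Privacy constraint on a single transcript.** Fix an integer $k\ge1$ and put $t=k^{-1/p}$. Define
$$L_i(s)=\frac{q_i(Y,s)}{q_i(Y,0)},\qquad a_i=\max_{s,s'\in\{0,\pm t\}}\log\frac{L_i(s)}{L_i(s')},\qquad S_i=L_i(t)-L_i(-t).$$
Thus $a_i$ is the privacy loss that the realized transcript incurs on entry $i$ at scale $t$.

**Lemma 2.** *For an $\epsilon$-DP entry-wise mechanism on $\mathcal X_p$, the following hold $Q_0$-almost surely.*

*(i) $\sum_{i\in T}a_i\le\epsilon$ for every $T\subseteq[d]$ with $|T|\le k$.*

*(ii) $|L_i(s)-L_i(s')|\le e^{a_i}-1$ for $s,s'\in\{0,\pm t\}$.*

*(iii) $\sum_i(e^{a_i}-1)^2\le D_k^2$, where $D_k=\max\{e^\epsilon-1,\ \sqrt d\,(e^{\epsilon/k}-1)\}$.*

The two terms of $D_k$ correspond to the two branches of SQM: all of the budget on one entry, or $\epsilon/k$ on every entry. They balance near $k=\kappa$. The lemma holds transcript by transcript, so interaction cannot evade it.

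**Theorem 2 (Optimal mean error).** *Let $1<p<\infty$, $d\ge1$ and $\epsilon>0$. Let $\kappa$ be as in Algorithm 1, and put*
$$A_p=\frac{2\,d^{\,1-1/(2p)}}{\epsilon^{1/p}(e^\epsilon-1)^{1-1/p}}.$$
*Then*
$$A_p\Big(1+\frac{1+\epsilon}\kappa\Big)^{-1/p}\le\ \mathcal E_p(d,\epsilon)\ \le A_p+2d^{1-1/p}+\sqrt d,$$
*and SQM satisfies the upper bound. Hence $\mathcal E_p=(1+o(1))A_p$ for fixed $p,\epsilon$ and $d\to\infty$. For $p=2$,*
$$\mathcal E_2(d,\epsilon)=(2+o(1))\frac{d^{3/4}}{\sqrt{\epsilon(e^\epsilon-1)}}\qquad\text{whenever }(1+\epsilon)e^\epsilon=o(\sqrt d).$$

The lower bounds in Theorems 1 and 2 are proved at $x=0$. Privacy gives $\mathbb E\|\mathcal M(x)-x\|\ge e^{-\epsilon}\,\mathbb E\|\mathcal M(0)\|-\|x\|$. For fixed $\epsilon$, the same orders therefore hold at every input. Tuning the mechanism to a known input distribution cannot change the exponent of $d$.

**Example 1.** Take $p=2$, $d=10^6$ and $\epsilon=1$. Every unbiased static mechanism has worst-case mean error at least $1{,}999{,}999$. SQM has error below $51{,}300$, and no unbiased entry-wise mechanism goes below $48{,}100$.

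### 4.3 Squared error at larger budgets

When reports are averaged, the relevant quantity is the squared error. Let $V(d,\epsilon)$ be the infimum of $\sup_{x\in\mathcal X_2}\mathbb E\|\mathcal M(x)-x\|^2$ over unbiased $\epsilon$-DP *seeded* mechanisms.

**Theorem 3 (Optimal squared error).** *For all $d\ge1$ and $0<\epsilon\le d$,*
$$V(d,\epsilon)\asymp\frac{d^{3/2}}{\epsilon\sinh(\epsilon/2)}+\frac d\epsilon\log\frac{ed}\epsilon.$$
*The upper bound is attained with finitely many bins per entry.*

Relative to unrestricted mechanisms, the loss is of order $\sqrt d$ for $\epsilon\le1$ and $\sqrt d\,e^{-\epsilon/2}+\log(ed/\epsilon)$ for $1\le\epsilon\le d$. It becomes logarithmic near $\epsilon=\log d$, and it is bounded only when $\epsilon$ is of order $d$.

## 5 Discussion

We now relax three of the requirements in turn. Throughout this section, $p=2$ and $0<\epsilon\le1$.

**Extension to biased quantization.** A single biased report can have error at most $1$ by always being zero, so we consider $n$ users. They hold independent samples from an unknown distribution on $\mathcal X_2$ with mean $\mu$. A protocol is entry-wise if its transcript satisfies (1) with one factor for each of the $nd$ entries. It is $\epsilon$-DP if changing one user's vector changes all probabilities by a factor of at most $e^\epsilon$. This permits full interaction between users and between entries. Let $R(n,d,\epsilon)$ be the minimax value of $\mathbb E\|\hat\mu-\mu\|^2$ over such protocols and arbitrary estimators $\hat\mu$.

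**Theorem 4 (Minimax risk).** *Let $0<\epsilon\le1$, $N=n\epsilon^2$ and $\rho=\min\{1,\sqrt{d/N},d^{3/2}/N\}$. Then*
$$\rho\lesssim R(n,d,\epsilon)\lesssim\rho\log^3(ed).$$
*If $N\le d$ or $N\ge d^2$, then $R\asymp\rho$. The upper bounds need no interaction.*

The unrestricted rate is $\min\{1,d/N\}$. Up to logarithms, entry-wise protocols therefore converge at the slower rate $n^{-1/2}$ throughout $d\le N\le d^2$. Beyond that range they lose the full factor $\sqrt d$.

**Extension to approximate privacy.** Gaussian noise is entry-wise and has squared error $O(d\log(1/\delta)/\epsilon^2)$. Unrestricted mechanisms avoid the logarithm even with $\delta=0$. Entry-wise mechanisms cannot.

**Theorem 5 (Approximate privacy).** *Let $0<\epsilon\le1$ and $0<\delta\le(\epsilon/2d)^8$. The optimal worst-case squared error of unbiased $(\epsilon,\delta)$-DP entry-wise mechanisms on $\mathcal X_2$ is of order*
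$$\frac d{\epsilon^2}\min\Big\{\log\frac1\delta,\ \sqrt d\Big\}.$$

In this range of parameters, the better of the Gaussian mechanism and SQM is optimal up to a constant.

**Extension to blocks.** Suppose $d=Gb$, and each factor in (1) may depend on one of $G$ disjoint blocks of $b$ entries. The optimal mean error of an unbiased $\epsilon$-DP mechanism is then of order $G^{1/4}\sqrt d/\epsilon$.

For the lower bound, repeat the proof of Lemma 2 over blocks, with the values $0$ and $\pm te_i$ in each block and $k=\lceil\sqrt G\rceil$. This gives $\|S\|\le2\epsilon\sqrt b$. Identity (3) in the appendix then gives error at least $d/(\epsilon\sqrt{kb})$.

For the upper bound, use the hemisphere device of Duchi et al. (2018). Draw a public uniform unit vector $\omega_J$ for each block $J$, and run SQM on the vector with entries $z_J=\|x_J\|\operatorname{sign}\langle\omega_J,x_J\rangle$. Decode block $J$ as $\hat z_J\omega_J/c_b$, where $c_b=\mathbb E|\omega_{J,1}|\asymp b^{-1/2}$. The output is unbiased and has norm $O(\sqrt b\,G^{3/4}/\epsilon)$.

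## 6 Conclusion

For unbiased outputs on the Euclidean ball at a fixed pure privacy budget, the optimal mean error grows as $d$ for static quantizers, as $d^{3/4}$ for general entry-wise mechanisms, and as $d^{1/2}$ when entries may be mixed. Optimizing the scalar quantizer cannot move a mechanism from one of these rates to the next.

Three questions remain open: (i) the logarithmic factors in the middle range of Theorem 4; (ii) the analogue of Theorem 3 for interactive mechanisms at large $\epsilon$; and (iii) mechanisms whose entries share secret randomness, which Definition 1 excludes.

## References

- J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.
- C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.
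- H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
- I. Baek, M. Kim, Y. D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116, 2025.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- E. W. Barankin. Locally best unbiased estimates. Ann. Math. Statist., 1949.
- A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.
- Z. Cai, X. Zhang, M. M. Khalili. Privacy-aware randomized quantization via linear programming. UAI, 2024. arXiv:2406.02599.
- K. Chaudhuri, C. Guo, M. Rabbat. Privacy-aware compression for federated data analysis. UAI, 2022.
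- W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.
- J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
- A. Javanmard, D. Woodruff, V. Mirrokni. SSTQ: Privacy-preserving vector quantization via subsampled stochastic TurboQuant. arXiv:2608.05127, 2026.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.
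- S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410, 2023.
- Y. Youn, Z. Hu, J. Ziani, J. Abernethy. Randomized quantization is all you need for differential privacy in federated learning. Preprint, 2023.

## A Proofs

**Proof (of Lemma 1).** In the sampled quantizer, all three probabilities lie between $1/(e^\epsilon+2)$ and $e^\epsilon/(e^\epsilon+2)$, which gives privacy. Given $I$,
$$\mathbb EY_I=\frac{(e^\epsilon-1)u_I/\tau}{e^\epsilon+2},\qquad \mathbb E|Y_I|=\frac{2+(e^\epsilon-1)|u_I|/\tau}{e^\epsilon+2}.$$
Averaging over $I$ gives unbiasedness and the formula for $\mathbb E\|\hat u\|$.

The dense quantizer has $\mathbb E\hat v=v$ and $\|\hat v\|=B\sqrt d$. Since $|\log(1\pm v_i/B)|\le|v_i|/(B-1)$, its privacy loss is at most $2\lambda/(B-1)=\epsilon$.

The tangent to $s^p$ at $t$ gives $|s|^p\ge pt^{p-1}(|s|-\tau)$. Hence $(|x_i|-\tau)_+\le|x_i|^pt^{1-p}/p$, and summing proves (2). At $t=t_*$ the right side of (2) is $\lambda$. So both branches of SQM are $\epsilon$-DP, and its mean is $u+v=x$.

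For $p=2$ and $\epsilon\le1$ we have $\kappa\asymp\sqrt d$, $\tau\asymp d^{-1/4}$ and $\lambda\asymp d^{1/4}$. Also $\|\hat u\|\le5d\tau/\epsilon$. The last claim follows. ∎

**Proof (of Lemma 2).** Consider the finitely many vectors in $\{0,\pm t\}^d$ with at most $k$ nonzero entries. They lie in $\mathcal X_p$. By privacy their laws are equivalent to $Q_0$, with densities $\prod_iL_i(x_i)$. Almost surely, all ratios of these densities are simultaneously at most $e^\epsilon$. Given such a transcript and a set $T$, choose $x,x'$ supported on $T$ so that $(x_i,x_i')$ attains $a_i$ for each $i\in T$. This proves (i).

The smallest of $L_i(0),L_i(t),L_i(-t)$ is at most $L_i(0)=1$, and the largest is $e^{a_i}$ times the smallest. This proves (ii).

For (iii), let $\phi(a)=(e^a-1)^2$, which is convex and increasing on $[0,\infty)$. A convex function on $[0,\infty)$ that vanishes at zero is superadditive. If $k>d$, then (i) gives $\sum_i\phi(a_i)\le\phi(\epsilon)$.

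Otherwise let $a\in[0,\epsilon/k]$ be the $k$-th largest $a_i$. By (i), $\sum_i(a_i-a)_+\le\epsilon-ka$. Superadditivity of $h\mapsto\phi(a+h)-\phi(a)$ gives
$$\sum_i\phi(a_i)\le(d-1)\phi(a)+\phi\big(\epsilon-(k-1)a\big).$$
The right side is convex in $a$. Its values at $a=0$ and $a=\epsilon/k$ are $\phi(\epsilon)$ and $d\phi(\epsilon/k)$, and their maximum is $D_k^2$. ∎

The next three proofs use the following identity or a variant of it. For an unbiased $\epsilon$-DP entry-wise mechanism,
$$\mathbb E_0[g_iS_i]=\mathbb E_{te_i}g_i-\mathbb E_{-te_i}g_i=2t.\tag{3}$$

**Proof (of Theorem 1).** Take $k=d$, so $t=d^{-1/2}$. In a static mechanism $a_i$ depends only on $Y_i$, so the $a_i$ are independent under $Q_0$. By Lemma 2(i), their essential suprema $\alpha_i$ satisfy $\sum_i\alpha_i\le\epsilon$. Each $\alpha_i$ is positive by (3).

By Lemma 2(ii), the vector with entries $S_i/(e^{\alpha_i}-1)$ has norm at most $\sqrt d$. Using (3), and then that $1/(e^a-1)$ is convex and decreasing, we get
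$$\sqrt d\;\mathbb E_0\|g\|\ge\sum_i\frac{2t}{e^{\alpha_i}-1}\ge\frac{2\sqrt d}{e^{\epsilon/d}-1}.$$
The second stated inequality follows from $1/(e^z-1)\ge1/z-1/2$.

For the upper bound, $\|x\|_1\le\sqrt d$ on $\mathcal X_2$, and $\mathbb E\|BY-x\|^2=dB^2-\|x\|^2$. So the mean error is at most $B\sqrt d=\sqrt d+2d/\epsilon$. ∎

**Proof (of Theorem 2).** Note that $A_p=2dt_*/(e^\epsilon-1)$.

*Lower bound.* Lemma 2 gives $\|S\|\le D_k$. Summing (3) over $i$ yields
$$2dk^{-1/p}=\mathbb E_0\langle g,S\rangle\le D_k\,\mathbb E_0\|g\|.$$
Take $k=\lceil\kappa+\epsilon\rceil$. Then $\epsilon/k\le\epsilon/(\kappa+\epsilon)\le\log(1+\epsilon/\kappa)$, so
$$\sqrt d\,(e^{\epsilon/k}-1)\le\epsilon\sqrt d/\kappa=e^\epsilon-1.$$
Thus $D_k=e^\epsilon-1$, and the bound follows from $k\le\kappa+\epsilon+1$.

*Upper bound.* By Lemma 1, SQM has
$$\mathbb E\|\mathcal M(x)\|=\mathbb E\|\hat u\|+\|\hat v\|=\Big(1-\frac1p\Big)A_p+\|u\|_1+\sqrt d+\frac1pA_p.$$
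Both $\|u\|_1$ and $\|x\|$ are at most $\|x\|_1\le d^{1-1/p}$. The triangle inequality gives the bound.

*Asymptotics.* For fixed $p$ and $\epsilon$, we have $\kappa\to\infty$ and $1-1/(2p)>\max\{1/2,1-1/p\}$. For $p=2$, we have $A_2/\sqrt d=2\sqrt\kappa/\epsilon$ and $\kappa\asymp(1+\epsilon)e^{-\epsilon}\sqrt d$. The stated condition gives $\kappa/(1+\epsilon)^2\to\infty$, so both bounds are $(1+o(1))A_2$. ∎

**Proof (of Theorem 3).** Write $\sigma=\sinh(\epsilon/2)$ and $\Lambda=\log(ed/\epsilon)$, so $1\le\Lambda\le d/\epsilon$. In Steps 1–3, fix an unbiased $\epsilon$-DP seeded mechanism with worst-case squared error $V<\infty$.

*Step 1: $V\gtrsim1$.* Markov's inequality and privacy give $Q_0\{\|g-x\|\le\sqrt{2V}\}\ge e^{-\epsilon}/2$ for all $x\in\mathcal X_2$. Averaging over a uniform $x$ in the ball gives $(2V)^{d/2}\ge e^{-\epsilon}/2$. Since $\epsilon\le d$, we get $V\ge1/(8e^2)$.

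*Step 2: a bound at each scale.* Fix an integer $k$ with $\epsilon/2\le k\le d$. Put $t=k^{-1/2}$ and $b=\lfloor d/k\rfloor$, and take $k$ disjoint blocks of $b$ entries. Independently in each block $J$, let the input be $0$ with probability $1/2$, and otherwise uniform on $\{\pm te_i:i\in J\}$. All other entries are zero.

This input lies in $\mathcal X_2$. The transcript has density $\prod_JF_J$ with respect to $Q_0$, where
$$F_J=\frac12+\frac1{4b}\sum_{i\in J}\big(L_i(t)+L_i(-t)\big).$$
Let $\bar{\mathbb E}$ denote expectation under this law. For $i\in J$, unbiasedness gives
$$\bar{\mathbb E}[g_iS_i/F_J]=\mathbb E_0\Big[g_iS_i\prod_{J'\ne J}F_{J'}\Big]=2t.$$
Under $Q_0$ and given $W$, the $F_J$ are independent with mean one. Hence $\bar{\mathbb E}(S_i/F_J)^2=\mathbb E_0[S_i^2/F_J]$. Since $kb\ge d/2$ and $\bar{\mathbb E}\|g\|^2\le V+1$, the Cauchy–Schwarz inequality gives
$$\frac{d^2}k\le(2tkb)^2\le(V+1)\sum_J\sum_{i\in J}\mathbb E_0\frac{S_i^2}{F_J}.\tag{4}$$

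Condition on $W$, and let $\alpha_i$ be the conditional essential supremum of $a_i$. By conditional independence and Lemma 2(i), any $k$ of the $\alpha_i$ sum to at most $\epsilon$. Put $z=e^{\alpha_i}-1$. Since $|S_i|\le z$ and $\mathbb E_0[|S_i|\mid W]\le2$,
$$\mathbb E_0[S_i^2\mid W]\le\min\{z^2,2z\}\le\frac{3z^2}{1+z}=12\sinh^2(\alpha_i/2).$$
Moreover, $S_i^2/F_J$ is at most $2S_i^2$ and at most $4b(L_i(t)+L_i(-t))$. Therefore
$$\mathbb E_0[S_i^2/F_J\mid W]\le24\psi(\alpha_i),\qquad\psi(a)=\min\{\sinh^2(a/2),\,b\}.$$

The function $\sinh^2(a/2)/a$ is increasing, so $\psi(a)/a\le\sigma^2/\epsilon$ on $(0,\epsilon]$. Also $\sinh^2(a_0/2)\le b$ at $a_0=\log(1+b)$. Considering $a\le a_0$ and $a\ge a_0$ separately gives $\psi(a)/a\le b/a_0$. Apply these two bounds to the $k$ largest $\alpha_i$. Each remaining $\alpha_i$ is at most $\epsilon/k\le2$, so it has $\psi(\alpha_i)\le\epsilon^2/k^2$. With (4) and Step 1,
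$$V\gtrsim\frac{d^2/k}{\min\{\sigma^2,\ \epsilon b/\log(1+b)\}+d\epsilon^2/k^2}.\tag{5}$$

*Step 3: choice of scale.* Suppose $\sigma\le\sqrt d$, which includes the case $\epsilon\le1$. Then $\epsilon\sqrt d/(2\sigma)$ lies between $\max\{1,\epsilon\}/2$ and $\sqrt d$. Taking $k$ to be its ceiling in (5) gives $V\gtrsim d^{3/2}/(\epsilon\sigma)$.

Suppose $\epsilon\ge1$, and take $k=\lceil\epsilon\Lambda\rceil\le d$. Then $1+b\ge\max\{2,\,e^{\Lambda-1}/(2\Lambda)\}$, so $\log(1+b)\gtrsim\Lambda$. The denominator of (5) is $O(d\epsilon/(k\Lambda))$, and hence $V\gtrsim d\Lambda/\epsilon$.

These two cases suffice. If $\sigma>\sqrt d$, then $\epsilon>1$ and the first term of the theorem is at most the second. If $\epsilon<1$, then $\Lambda\le2\sqrt{d/\epsilon}$ shows that the second term is at most a constant times the first.

*Step 4: upper bound.* Fix $\tau>0$ and $r\in[d]$. Split $x=u+v$ at $\tau$ and toss a fair public coin as in SQM, but use the following two quantizers.

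For $v$, add Laplace noise of scale $\beta=1/(2\tau\epsilon)$ to every entry. This is $\epsilon$-DP by (2). Replace values above $1$ by $1+\beta$, and values below $-1$ by $-1-\beta$. Since $|v_i|\le1$, these are the conditional means of the two tails, so the mean is preserved and the variance does not grow. Then round without bias to a neighboring point of $\beta\mathbb Z$. The result has finitely many bins, and $\mathbb E\|\hat v\|^2\le1+3d\beta^2$.

For $u$, put $a=\epsilon/r$. We need an unbiased $a$-DP quantizer $Z(s)$ on $[-\tau,\tau]$ with
$$\mathbb EZ(s)^2\lesssim s^2+\tau^2/\sinh^2(a/2).\tag{6}$$
If $a\le1$, the sampled quantizer in dimension one has $|Z|\le5\tau/a$, which suffices.

If $a>1$, use the $m=2\lceil a\rceil+3$ bins $0$ and $\pm\tau2^{-l}$, for $0\le l\le\lceil a\rceil$. Round $s$ without bias to a neighboring bin, whose magnitude is at most $\max\{2|s|,\tau2^{-a}\}$. Keep this bin with probability $\eta=(e^a-1)/(e^a-1+m)\gtrsim1$, and otherwise replace it by a uniform bin. Divide the result by $\eta$. This is unbiased because the bins are symmetric. It is $a$-DP because each bin has probability between $1/(e^a-1+m)$ and $e^a/(e^a-1+m)$. Finally,
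$$\mathbb EZ^2\le\eta^{-2}\big(4s^2+\tau^24^{-a}+3\tau^2e^{-a}\big),$$
which gives (6).

Let the seed choose a uniform $r$-subset $T$, and set $\hat u=(d/r)\sum_{i\in T}Z(u_i)e_i$. This is unbiased and $\epsilon$-DP. The combined mechanism gives
$$V(d,\epsilon)\lesssim\frac dr+\frac{d^2\tau^2}{r\sinh^2(a/2)}+\frac d{\tau^2\epsilon^2}.$$
Choosing $\tau$ to balance the last two terms yields
$$V(d,\epsilon)\lesssim\frac dr+\frac{d^{3/2}}{\epsilon\sqrt r\,\sinh(\epsilon/(2r))}.$$
If $\epsilon\le\Lambda$, take $r=1$. Otherwise take $r=\lfloor\epsilon/\Lambda\rfloor\ge\epsilon/(2\Lambda)$. In that case $\sinh(\epsilon/(2r))\ge\sinh(\Lambda/2)\gtrsim\sqrt{d/\epsilon}$, and both terms are $O(d\Lambda/\epsilon)$. ∎

**Proof (of Theorem 4).**

*Lower bound.* Put $k=\lceil\sqrt d\rceil$ and $t=k^{-1/2}$. Let $Q_0$ be the law of the transcript when all inputs are zero. Let $L_{j,i}$ be the likelihood ratio obtained by changing entry $i$ of user $j$ to $t$. Apply Lemma 2 to each user, with the others fixed at zero. Since $D_k\le2\epsilon$, almost surely
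$$e^{-1}\le L_{j,i}\le e,\qquad\sum_i(L_{j,i}-1)^2\le4\epsilon^2\quad\text{for all }j.\tag{7}$$

Set
$$\pi=\min\Big\{1,\frac{\sqrt{d/N}}{30}\Big\},\qquad h=\min\{\lfloor1/\pi\rfloor,\lfloor d/k\rfloor\},\qquad b=\Big\lfloor\frac d{kh}\Big\rfloor.$$
Take $k$ disjoint blocks, each made of $h$ groups of $b$ entries. Note that $khb\ge d/2$.

A parameter $\theta$ is a set containing at most one entry from each group. To draw a user's vector, do the following independently in each block $J$. Choose $te_i$ with probability $\pi$ for each $i\in\theta\cap J$, and choose zero with the remaining probability. This is possible because $\pi h\le1$. The vector lies in $\mathcal X_2$ and has mean $\pi t\sum_{i\in\theta}e_i$.

By the product form, the law $P_\theta$ of the transcript has density $\prod_{j,J}F_{j,J}$ with respect to $Q_0$, where
$$F_{j,J}=1+\pi\sum_{i\in\theta\cap J}(L_{j,i}-1)\in[e^{-1},e].$$
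Let $U(\theta)$ be the union of the groups that do not meet $\theta$. For $i\in U(\theta)$ in block $J$,
$$\frac{dP_{\theta\cup\{i\}}}{dP_\theta}=\prod_{j=1}^n(1+\xi_{j,i}),\qquad\xi_{j,i}=\frac{\pi(L_{j,i}-1)}{F_{j,J}}.$$
Each factor is itself a likelihood ratio with respect to $P_\theta$, namely the one for changing the distribution of user $j$ alone. Hence $\mathbb E_\theta\xi_{j,i}=0$. Each factor is also at least $e^{-2}$, so
$$\xi-\log(1+\xi)\le\frac{\xi^2}{1+\xi}\le e^2\xi^2.$$
With (7), this gives
$$\sum_{i\in U(\theta)}\mathrm{KL}(P_\theta\,\|\,P_{\theta\cup\{i\}})\le e^4\pi^2\sum_j\mathbb E_\theta\sum_i(L_{j,i}-1)^2\le4e^4\pi^2N.\tag{8}$$

Now draw $\theta$ at random. Independently, each group is empty with probability $1/2$ and otherwise contributes a uniform entry. Consider the squared error on the group containing $i\in U(\theta)$. Its expectations under $P_\theta$ and $P_{\theta\cup\{i\}}$ sum to at least $\frac12(\pi t)^2(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between these laws. Summing over the groups shows that the Bayes risk is at least
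$$\frac{(\pi t)^2}{2b}\,\mathbb E\sum_{i\in U(\theta)}\big(1-\mathrm{TV}(P_\theta,P_{\theta\cup\{i\}})\big).$$
Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12+\frac14\mathrm{KL}$. We also have $\mathbb E|U(\theta)|=khb/2$ and $e^4\pi^2N\le d/16\le khb/8$. By (8), the risk is at least
$$\frac{\pi^2}{2kb}\Big(\frac{khb}4-e^4\pi^2N\Big)\ge\frac{\pi^2h}{16}\gtrsim\min\{\pi,\pi^2\sqrt d\}\gtrsim\rho.$$

*Upper bound.* The estimate $0$ has risk at most $1$. By Lemma 1, the average of the users' SQM outputs has risk $O(d^{3/2}/N)$. This settles $N\le d$ and $N\ge d^2$.

Put $\ell=\log(ed)$. It remains to prove $R\lesssim\ell^3\sqrt{d/N}$. We may assume $N\ge d\ell^2$, since otherwise the estimate $0$ suffices.

Let $H=\lceil\frac14\log_2d\rceil$ and $\tau_l=2^l/\sqrt d$. Write $x$ as the sum of the $H+2$ layers
$$x^{(0)}=\operatorname{clip}_{\tau_0}x,\qquad x^{(l)}=\operatorname{clip}_{\tau_l}x-\operatorname{clip}_{\tau_{l-1}}x\quad(1\le l\le H),\qquad x^{(H+1)}=x-\operatorname{clip}_{\tau_H}x.$$
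For $l\le H$ we have $\|x^{(l)}\|_\infty\le\tau_l$ and $\|x^{(l)}\|_1\le\lambda_l:=1/\tau_l$, using (2) when $l\ge1$. By (2), the last layer has $\ell_1$ norm at most $\lambda_{H+1}:=d^{1/4}$.

The seed assigns each user a uniform layer. The user reports it with the sampled quantizer if $l\le H$, and with the dense quantizer otherwise. Let $\tilde\mu_l$ be $(H+2)/n$ times the sum of the reports for layer $l$. It is an unbiased estimate of the layer mean $\mu_l$.

For every $l$, the vector $\lambda_l\tilde\mu_l$ is an average of $n$ i.i.d. vectors. Their entries are bounded by $M=O(\ell d/\epsilon)$ and have second moments at most $s^2=O(\ell d/\epsilon^2)$. Bernstein's inequality and a union bound over the entries give
$$\lambda_l\,\mathbb E\|\tilde\mu_l-\mu_l\|_\infty\lesssim s\sqrt{\frac\ell n}+\frac{M\ell}n\lesssim\ell\sqrt{\frac dN}+\frac{\ell^2d}N\lesssim\ell\sqrt{\frac dN}.$$
Let $\hat\mu_l$ be the Euclidean projection of $\tilde\mu_l$ onto the $\ell_1$ ball of radius $\lambda_l$. That ball contains $\mu_l$, so
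$$\|\hat\mu_l-\mu_l\|^2\le\langle\hat\mu_l-\mu_l,\tilde\mu_l-\mu_l\rangle\le2\lambda_l\|\tilde\mu_l-\mu_l\|_\infty.$$
There are $O(\ell)$ layers. By the Cauchy–Schwarz inequality, $\sum_l\hat\mu_l$ has risk $O(\ell^3\sqrt{d/N})$. ∎

**Proof (of Theorem 5).**

*Upper bound.* SQM has squared error $O(d^{3/2}/\epsilon^2)$. For $\epsilon'<1$ and Euclidean sensitivity $2$, independent Gaussian noise of standard deviation greater than $2\sqrt{2\log(1.25/\delta)}/\epsilon'$ is $(\epsilon',\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). Taking $\epsilon'=\epsilon/2$ gives squared error $O(d\log(1/\delta)/\epsilon^2)$.

*Lower bound.* Let $V<\infty$ be the worst-case squared error. Apply privacy and Chebyshev's inequality to the event $\{g_1\le0\}$ at the inputs $\pm e_1$. This gives $1-V\le eV+\delta$, so $V\ge1/4$.

Let $k$ be the largest power of two not exceeding $\min\{\sqrt d,\frac14\log(1/\delta)\}$, which is at least $1$. Put $t=k^{-1/2}$. On the set $\Omega$ where $\prod_iq_i(Y,0)>0$, define $z_i=\log L_i(t)\in[-\infty,\infty)$.

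For $|T|\le k$, the input $t\sum_{i\in T}e_i$ has likelihood ratio $\exp(\sum_{i\in T}z_i)$ with respect to $Q_0$ on $\Omega$. Applying privacy to each tail of this ratio gives
$$Q_0\Big\{\Big|\sum_{i\in T}z_i\Big|\ge2\epsilon\Big\}\le\frac\delta{e^{2\epsilon}-e^\epsilon}+\frac\delta{1-e^{-\epsilon}}\le\frac{3\delta}\epsilon.\tag{9}$$

Let $n_1=1$, and let $n_r=r+d(r/k)^3$ for $2\le r\le k$. Let $E\subseteq\Omega$ be the event that, for each $r\in[k]$ and each sign, fewer than $n_r$ indices satisfy $\pm z_i\ge2\epsilon/r$.

Suppose this fails for a given $r$ and sign. A uniform $r$-subset $T$ then consists entirely of such indices with probability at least $((n_r-r+1)/d)^r$. This equals $1/d$ for $r=1$, and it is at least $(r/k)^{3r}\ge e^{-2k}$ for $r\ge2$. Every such $T$ triggers the event in (9). Averaging (9) over $T$ and taking a union bound gives $Q_0(E^c)\le6kde^{2k}\delta/\epsilon$. By privacy and $e^{2k}\delta\le\sqrt\delta\le(\epsilon/2d)^4$, every input satisfies
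$$Q_x(E^c)\le\frac{18kde^{2k}\delta}\epsilon\le\frac{2\epsilon^2}{d^2}.\tag{10}$$

On $E$, all $|z_i|<2\epsilon$. Group the indices according to $2\epsilon/r\le|z_i|<4\epsilon/r$ for $r=2,4,\dots,k$. Since $k\le\sqrt d$,
$$\sum_iz_i^2\le\frac{4d\epsilon^2}{k^2}+\sum_{r=2,4,\dots,k}2n_r\frac{16\epsilon^2}{r^2}\le\frac{4d\epsilon^2}{k^2}+32\epsilon^2\Big(1+\frac{2d}{k^2}\Big)\le\frac{100\,d\epsilon^2}{k^2}.$$
We have $|e^z-1|\le4|z|$ for $|z|\le2$. So on $E$, the vector with entries $L_i(t)-1$ has norm at most $40\epsilon\sqrt d/k$.

Finally, split the unbiasedness identity over $E$ and $E^c$. Using $\mathbb E_x\|g\|^2\le V+1$, the Cauchy–Schwarz inequality and (10),
$$td=\sum_i\big(\mathbb E_{te_i}g_i-\mathbb E_0g_i\big)\le\sqrt{V+1}\,\Big(\frac{40\epsilon\sqrt d}k+2d\cdot\frac{\sqrt2\,\epsilon}d\Big)\le\sqrt{V+1}\;\frac{43\epsilon\sqrt d}k.$$
Thus $V+1\ge dk/(43\epsilon)^2$. Since $V\ge1/4$ and $k\asymp\min\{\sqrt d,\log(1/\delta)\}$, the theorem follows. ∎
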